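# Estimating the Margin of Victory from a Few Comparisons per Voter

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for the margin of victory read the whole ranking of every voter they sample. We ask how much of the ranking they need. The question is of most interest for rules whose winners are determined by head-to-head totals, since those totals can be measured by asking each respondent to compare a single pair of candidates.

We study the $(c,\varepsilon,\delta)$-Margin of Victory problem of Dey and Narahari, which allows an error of $cM+\varepsilon n$ when the margin is $M$ and there are $n$ voters. For the Borda, maximin, Copeland$^\alpha$, Kemeny and Schulze rules on $m$ candidates, we determine how many comparisons per voter it requires in large electorates. There is a sharp threshold at $c=1/3$. For $c\ge 1/3$, one comparison suffices. For $c$ bounded away from $1/3$ from below, the answer is $\Theta(\min\{m,\frac1c\ln(1+\frac c\varepsilon)\})$. The upper bounds hold for every pairwise rule and use a number of respondents independent of $n$. The lower bounds hold even if every voter is interviewed.

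## 1 Introduction

The margin of victory $M(\mathcal E)$ of an election $\mathcal E$ is the least number of votes whose replacement changes the set of winners. Dey and Narahari [6] showed how to estimate it from a small random sample of votes. Their $(c,\varepsilon,\delta)$-MoV problem asks for a number that is within $cM(\mathcal E)+\varepsilon n$ of $M(\mathcal E)$ with probability at least $1-\delta$. They obtained $c=1/3$ for scoring rules, Bucklin and maximin, and a value of $c$ that tends to $1$ with the number of candidates for Copeland$^\alpha$.

### 1.1 Motivation

A sample in [6] is a complete ranking. When there are many candidates, a pollster may find it easy to recruit more respondents and impossible to obtain a complete ranking from any of them. The length of the questionnaire is then the scarce resource.

The estimators of [6] for Borda, maximin and Copeland$^\alpha$ suggest that very short questionnaires might do, because they depend only on the head-to-head totals of the sample. The margin itself depends on more. Under Borda, replacing a vote that puts the winner first and the runner-up last achieves about twice as much as replacing a vote in which the two are adjacent. The totals do not reveal whether votes of the first kind exist.

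This raises two questions. Is $1/3$ the exact price of looking only at the totals? If so, how many comparisons must each respondent answer before one can do better?

### 1.2 Our Contributions

Throughout, $m\ge2$, $c\in[0,1)$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$.

**Definition 1 (Comparisons per voter).** A *$k$-comparison algorithm* asks voters questions of the form "do you prefer $x$ to $y$?". It may be randomized and adaptive, but it asks no voter more than $k$ questions. Its *sample complexity* is the number of voters it questions. For a rule $r$, let $k_r(m,c,\varepsilon)$ be the least $k\ge1$ for which a $k$-comparison algorithm solves $(c,\varepsilon,\delta)$-MoV on $m$ candidates for all sufficiently large $n$.

Our bounds on $k_r$ do not depend on $\delta$, so we omit it from the notation. Put

$$\kappa(c,\varepsilon)=\frac1c\ln\Bigl(1+\frac c\varepsilon\Bigr),\qquad \kappa(0,\varepsilon)=\frac1\varepsilon .$$

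Note that $1/(c+\varepsilon)\le\kappa\le1/\varepsilon$. Table 1 lists the results.

| Relative error | Comparisons per voter, $k$ | Sample complexity of our algorithm |
|---|---|---|
| $c\ge 1/3$ | $1$ | $O(m^6\varepsilon^{-2}\ln\frac m\delta)$ |
| $0\le c\le 1/3-\gamma$ | $\Theta(\min\{m,\kappa(c,\varepsilon)\})$ | $m^{O(k)}\varepsilon^{-2}\ln\frac2\delta$ |
| fixed $c\in(0,1/3)$ | $\Theta(\min\{m,\ln\frac2\varepsilon\})$ | as above |
| $c=0$ | $\Theta(\min\{m,\frac1\varepsilon\})$ | as above |

*Table 1: Results for Borda, maximin, Copeland$^\alpha$, Kemeny and Schulze. In the second row, the constant in the upper bound is absolute and the one in the lower bound depends only on $\gamma>0$. The last two rows are special cases of the second.*

- For these five rules and $c\le 1/3-\gamma$, we prove that $\Omega_\gamma(\min\{m,\kappa\})$ comparisons per voter are necessary, however many voters are questioned (Theorem 1).
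- For every pairwise rule, one comparison per voter achieves $c=1/3$ (Theorem 2).
- For every pairwise rule, $\min\{m-1,\lfloor243\kappa\rfloor\}$ comparisons per voter suffice for any $c$ (Theorem 3).

The constant $1/3$ of [6] therefore marks a true threshold. As $\varepsilon\to0$, relative error $1/3$ needs one comparison, while any smaller relative error needs a number linear in $m$. For fixed $\varepsilon$, on the other hand, the questionnaire need not grow with $m$ at all.

These results concern information. The algorithms require $n\ge n_0(r,m,c,\varepsilon,\delta)$, and unlike [6] we claim no polynomial running time.

### 1.3 Related Work and Discussion

Xia [17] studies computing the margin when all votes are known. Sampling complete votes is treated in [6], in its journal version [1], and for district elections in [5]. We know of no earlier work on estimating the margin from a bounded number of comparisons per voter.

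The closest model is that of Halpern, Hossain and Tucker-Foltz [8], in which each respondent ranks a small subset of the candidates. They characterize the scoring rules whose *winners* can be found in this way. For all the rules considered here, subsets of size two determine the winner. Our bounds on the margin also hold in their model (Remark 1). Short questionnaires have also been studied for linear utilities [7], for measures of disagreement [14], and for robust learning of Mallows models [13].

Several ingredients come from elsewhere.

- Kong and Valiant [10] show that $k$ moments determine a distribution on an interval up to Wasserstein distance $O(1/k)$. This is used in [16] to learn populations from few observations per individual; see [12] for threshold functionals.
- Our approximating polynomial uses the generalized Jackson kernel [4].
- The convex sets in Section 4.3 are built from zonoid trimmed regions [11].
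- Moment-matching distributions obtained from interpolation formulas are standard in work on approximate degree and bounded indistinguishability [2, 3].
- Theorem 2 rests on an elementary comparison between replacing votes and adding votes, two of the operations studied in [18]. We regard it as the easy part.

The main new step in the upper bound is to apply one-dimensional approximation in every direction of the space of head-to-head totals, and then remove the error by adding votes. This loses no factor depending on $m$. The lower bound needs an explicit interpolation scheme that is tight in $m$, $c$ and $\varepsilon$ simultaneously, and elections whose margins reflect it.

**Organization.** Section 2 fixes notation. Section 3 proves the lower bound, Section 4 gives the algorithms, and Section 5 lists open problems.

## 2 Preliminaries

A *vote* is a linear order on a set $C$ of $m$ candidates, and an *election* is a list of $n$ votes. We assume that not all $n$-vote elections have the same winning set, so that the margin is defined.

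A *population* is a probability distribution on votes. We write $P_{\mathcal E}$ for the empirical distribution of $\mathcal E$, and $d$ for total variation distance. Turning $\mathcal E$ into another $n$-vote election $\mathcal E'$, up to the order of the voters, takes $n\,d(P_{\mathcal E},P_{\mathcal E'})$ replacements. For $t\in[0,1]$, we have $d(P,Q)\le t$ if and only if

$$Q=P-fP+tR\quad\text{for some population }R\text{ and some }0\le f\le1\text{ with }\mathbb E_Pf=t.\tag{1}$$

Let $D_v(x,y)$ be $1$ if vote $v$ prefers $x$ to $y$, and $-1$ otherwise. We regard $D_v$ as a vector with one coordinate per pair of candidates. Put $D_P=\mathbb E_{v\sim P}D_v$, and let $B$ be the convex set of all vectors $D_P$.

Reversing votes shows that $B=-B$. If $v$ and $v'$ differ by one adjacent swap, then $(D_v-D_{v'})/2\in B$ is a signed unit vector. Hence $B$ contains every vector of $\ell_1$ norm at most $1$.

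**Definition 2 (Pairwise rule).** A rule is *pairwise* if, for each $m$, its winning set is a function of the signs (positive, zero or negative) of finitely many integer linear forms in $D_{P_{\mathcal E}}$. A *cell* is a nonempty set of vectors on which these signs take prescribed values.

Pairwise rules are generalized scoring rules [19] based on head-to-head totals. They apply to populations in the obvious way. The following five rules are pairwise, as are ranked pairs and the rules of Black, Nanson and Baldwin.

**Borda.** A candidate scores one point for each candidate ranked below it in a vote. The highest total wins.

**Maximin.** The winners maximize $\min_{y\ne x}D(x,y)$.

**Copeland$^\alpha$.** Candidate $x$ scores $1$ for each $y$ with $D(x,y)>0$, and $\alpha\in[0,1]$ for each $y\neq x$ with $D(x,y)=0$. The highest score wins.

**Kemeny.** The winners are the first candidates of the rankings that maximize $\sum_{x\succ y}D(x,y)$.

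**Schulze.** The strength of a path is the least value of $D$ on its edges. Candidate $x$ wins if, for every $y$, the strongest path from $x$ to $y$ is at least as strong as the strongest path from $y$ to $x$.

If $D(x,y)>0$ for all $y\ne x$, then $x$ is a *Condorcet winner* and is the unique winner under the last four rules.

### 2.1 Statistics and Tail Sums

A *$k$-statistic* of $P$ is the expectation of a product of between $1$ and $k$ distinct coordinates of $D_v$. There are at most $m^{2k}$ of them. Two populations are *$(k,\eta)$-close* if each $k$-statistic differs by at most $\eta$.

Let $X$ be a random variable with values in $[-1,1]$, and let $t\in[0,1]$. Define

$$\operatorname{top}_t(X;P)=\max_{0\le f\le1,\ \mathbb E_Pf=t}\mathbb E_P[fX]=\min_{\theta\in\mathbb R}\bigl\{t\theta+\mathbb E_P(X-\theta)_+\bigr\}.\tag{2}$$

The second equality is the usual formula for conditional value at risk [15]. The minimum is attained at a quantile $\theta\in[-1,1]$. The ratio $\operatorname{top}_t/t$ is nonincreasing in $t$.

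We also use Hoeffding's inequality [9]. The mean of $\ell$ values sampled without replacement from a list of numbers in $[-1,1]$ differs from the mean of the list by more than $\eta$ with probability at most $2e^{-\ell\eta^2/2}$.

## 3 Lower Bounds on the Number of Comparisons

We construct two populations that give identically distributed answers to any $k$ comparisons. In the first, a small group of voters is especially useful to someone who wants to change the winner. The second has no such group. Throughout this section $q=m-2$.

### 3.1 From Moments to Elections

**Definition 3.** Let $t>0$ and $a,b\in[0,1]$. Two distributions $\nu,\nu'$ of a variable $\theta\in\{0,\frac1q,\dots,1\}$ form a *$(k,t,a,b)$-pair* if:

1. their moments agree up to degree $2k$, and their common mean $\bar\theta$ satisfies $20t\le\bar\theta\le3/4$;
2. $\nu(\{a\})\ge t$;
3. $\operatorname{top}_t(\theta;\nu')\le tb$.

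**Lemma 1.** *Let $q\ge100$. Suppose that a $(k,t,a,b)$-pair exists and that*

$$t\bigl((1-c)\rho-1-c\bigr)>4\varepsilon,\qquad\text{where }\rho=\frac{1+a}{1+b+2/q}.\tag{3}$$

*Then $k_r(m,c,\varepsilon)>k$ for Borda, maximin, Copeland$^\alpha$, Kemeny and Schulze.*

*Proof.* Put $\tau=t/2$. Then $\tau\le\bar\theta/40\le3/160$, and (3) gives $1<\rho\le2$.

The candidates are $w$, $z$ and the members of $Y=\{y_1,\dots,y_q\}$. To generate a vote, we choose a uniformly random cyclic shift of $y_1\succ\dots\succ y_q$, and list each subset of $Y$ mentioned below in that order. Let $A(\theta)$ be the distribution of

$$w\succ S\succ z\succ Y\setminus S,$$

where $S$ is an independent, uniformly random subset of $Y$ of size $q\theta$. Let $A(\nu)$ be its mixture over $\theta\sim\nu$.

Any $k$ comparisons involve a set $Y_0\subseteq Y$ of at most $2k$ candidates. Their answers are determined by the shift and by $S\cap Y_0$. For $S_0\subseteq Y_0$, using falling factorials,

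$$\Pr[S\cap Y_0=S_0]=\frac{(q\theta)_{|S_0|}\,(q-q\theta)_{|Y_0\setminus S_0|}}{(q)_{|Y_0|}}.$$

This is a polynomial in $\theta$ of degree at most $2k$. So every pattern of answers to $k$ comparisons has the same probability under $A(\nu)$ and $A(\nu')$.

We will define populations $P=\frac12A(\nu)+\frac12R_0$ and $P'=\frac12A(\nu')+\frac12R_0$, with the same $R_0$, that have two properties.

- **(i)** The candidate $w$ is the unique winner in a neighborhood of $P$. For every $\xi>0$, there is a population within distance $\tau+\xi$ of $P$ that has a neighborhood in which $w$ is not a winner.
- **(ii)** The candidate $w$ is the unique winner of every $Q$ with $d(P',Q)<\rho\tau$.

*The properties imply the lemma.* Form $\mathcal E$ and $\mathcal E'$ by drawing $n$ votes independently from $P$ and from $P'$. Fix the coins of a $k$-comparison algorithm. The probability of a transcript is a product, over the voters, of probabilities of patterns of at most $k$ answers. So the output has the same distribution in both experiments.

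By the law of large numbers, with probability tending to $1$ we have $M(\mathcal E)\le(\tau+2\xi)n$ and $M(\mathcal E')\ge(\rho\tau-\xi)n$. A correct estimate is then at most $((1+c)(\tau+2\xi)+\varepsilon)n$ for $\mathcal E$, and at least $((1-c)(\rho\tau-\xi)-\varepsilon)n$ for $\mathcal E'$. By (3), these ranges are disjoint for small $\xi$. They cannot both have probability at least $1-\delta-o(1)$.

*A common estimate.* Suppose that $G\ge0$ is a function of the vote with

$$\mathbb E_{P'}G=1+\tau(1+a),\qquad G\le1+\tfrac2q\ \text{ on }R_0,\qquad G\le1+\theta+\tfrac2q\ \text{ on }A(\theta).\tag{4}$$

We claim that

$$\mathbb E_QG>1\quad\text{whenever }d(P',Q)<\rho\tau.\tag{5}$$

Write $Q$ as in (1), with removed mass $s\in[\tau,\rho\tau)$. Then $\mathbb E_{A(\nu')}f\le2s$, and $t\le 2s\le1$. Since $\theta\ge0$, condition 3 gives $\mathbb E_{A(\nu')}[f\theta]\le\operatorname{top}_{2s}(\theta;\nu')\le2sb$. Therefore

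$$\mathbb E_{P'}[fG]\le s(1+b+2/q)<\tau(1+a).$$

The added votes contribute a nonnegative amount, so (5) follows.

*Borda.* Divide all scores by $q+1$. Let $G(v)$ be $1$ plus the lead of $w$ over $z$ in $v$. On $A(\theta)$ this lead is $\frac{q\theta+1}{q+1}\in[\theta,\theta+\frac1q]$. Put

$$\beta=\frac{q\bar\theta+1}{2(q+1)}-\tau(1+a)\in[0,0.38].$$

Besides the $A$-part of mass $\frac12$, both populations contain the following votes.

| Vote | Mass |
|---|---|
| $z\succ Y\succ w$ | $\beta$ |
| $w\succ z\succ Y$ | $\frac14-\frac\beta2$ |
| $z\succ w\succ Y$ | $\frac14-\frac\beta2$ |

Then (4) holds. In both populations the average score of $w$ is at least $\frac12+0.12\frac q{q+1}>0.6$. That of $z$ exceeds $0.6-2\tau>\frac12$. The mean over all candidates is $\frac12$, so by symmetry each $y\in Y$ has average score below $\frac12$.

Moving a distance less than $2\tau$ changes a score difference by less than $4\tau<0.1$. So $w$ stays ahead of every $y$, and by (5) it stays ahead of $z$. This proves (ii).

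In $P$, the candidate $w$ is strictly ahead of all others. Replacing mass $\tau$ of the votes from $A(a)$ by $z\succ Y\succ w$ makes $\mathbb EG\le1$. Mixing in an arbitrarily small further amount of such votes puts $z$ strictly ahead of $w$. This proves (i).

*The other four rules.* Besides the $A$-part, both populations now contain the following votes.

| Vote | Mass |
|---|---|
| $w\succ z\succ Y$ | $\tau$ |
| $Y\succ z\succ w$ | $\frac{1-\bar\theta}2+\tau a$ |
| $z\succ w\succ Y$ | $\frac{\bar\theta}2-\tau(1+a)$ |

For every $y\in Y$, and with indices taken cyclically, both populations satisfy

$$D(w,z)=2\tau,\quad D(y,z)=2\tau a,\quad D(w,y)=\bar\theta-2\tau a\ge38\tau,\quad D(y_i,y_{i+1})\ge\tfrac12.$$

For the last inequality, $y_{i+1}$ can precede $y_i$ only if the shift starts at $y_{i+1}$ or if $S$ contains $y_{i+1}$ but not $y_i$. This has probability at most $\frac1q+\frac q{8(q-1)}<\frac14$.

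Thus $w$ is a Condorcet winner. In $P$, replace mass $\tau$ of the votes from $A(a)$ by $z\succ w\succ Y$. Then $z$ ties with every other candidate. An arbitrarily small further amount of such votes makes $z$ a Condorcet winner. This proves (i).

For (ii), let $d(P',Q)<\rho\tau$. Each coordinate of $D$ moves by at most $4\tau$, so

$$D_Q(w,y)\ge34\tau,\qquad |D_Q(w,z)|\le6\tau,\qquad D_Q(y_i,y_{i+1})>0.$$

If $D_Q(w,z)>0$, then $w$ is a Condorcet winner. So assume that $g:=D_Q(z,w)\ge0$. For any $y^*\in Y$, the function

$$G(v)=\mathbf 1[w\succ z]+\frac{|\{y\in Y\setminus\{y^*\}:y\succ z\}|}{q-1}$$

satisfies (4). By (5), the average of $D_Q(y,z)$ over $Y\setminus\{y^*\}$ exceeds $g$. As $y^*$ is arbitrary, the average over $Y$ exceeds $g$, and at least two candidates $y$ have $D_Q(y,z)>g$. We check each rule.

- *Maximin.* The score of $w$ is $-g$. The score of $z$ is below $-g$, and that of each $y$ is at most $-34\tau<-g$.
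- *Copeland$^\alpha$.* The score of $w$ is at least $q$. The candidate $z$ loses to two members of $Y$, and each $y$ loses to $w$ and to its cyclic predecessor. So all other scores are at most $q-1$.
- *Schulze.* Every path into $w$ has strength at most $g$. From $w$ there is a stronger edge to each $y$, and a stronger path $w\to y\to z$ for a suitable $y$.
- *Kemeny.* If some $y$ precedes $w$ in a ranking, moving $w$ to the top gains at least $2(34\tau-6\tau)>0$. If a ranking begins $z\succ w$, moving $z$ to the bottom gains $2(\sum_yD_Q(y,z)-g)>0$. So every optimal ranking begins with $w$.

In each case $w$ is the unique winner. $\square$

### 3.2 Two Constructions of Pairs

Both constructions come from Lagrange interpolation. Let $\mathcal N$ be a set of at least $2k+1$ points of the grid $\{0,\frac1q,\dots,1\}$, and let $a\notin\mathcal N$ be another grid point. Every polynomial $p$ of degree at most $2k$ satisfies

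$$p(a)=\sum_{x\in\mathcal N}\ell_xp(x),\qquad \ell_x=\prod_{x'\in\mathcal N\setminus\{x\}}\frac{a-x'}{x-x'}.$$

Suppose that $t\sum_x|\ell_x|\le1$. Write $\ell_x^\pm$ for the positive and negative parts of $\ell_x$, and $[x]$ for a unit mass at $x$. For any grid point $x_0$, put

$$\nu=t[a]+t\sum_x\ell_x^-[x]+\omega[x_0],\qquad \nu'=t\sum_x\ell_x^+[x]+\omega[x_0],\tag{6}$$

where $\omega=1-t\sum_x\ell_x^+\ge0$. These are probability distributions whose moments agree up to degree $2k$, and $\nu(\{a\})\ge t$.

The first construction works all the way up to $c=1/3$.

**Lemma 2.** *Let $c\le1/3-\gamma$ with $\gamma>0$. If $1\le k\le\gamma q/100$ and $\gamma(\gamma/44)^{2k+2}>4\varepsilon$, then $k_r(m,c,\varepsilon)>k$ for the five rules.*

*Proof.* Note that $q\ge300$. Put $s=\lfloor\gamma q/(8k)\rfloor\ge\gamma q/(16k)$. Take $a=1$ and

$$\mathcal N=\{si/q:2k\le i\le4k\}\subseteq[\gamma/8,\gamma/2].$$

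Then

$$\sum_x|\ell_x|\le\sum_{i=0}^{2k}\frac{(q/s)^{2k}}{i!\,(2k-i)!}=\frac{(2q/s)^{2k}}{(2k)!}\le\Bigl(\frac{eq}{sk}\Bigr)^{2k}\le\Bigl(\frac{44}\gamma\Bigr)^{2k}.$$

Use (6) with $t=(\gamma/44)^{2k+2}$ and any $x_0\in\mathcal N$. Since $\nu'$ is supported in $[\gamma/8,\gamma/2]$ and $20t\le\gamma/8$, we obtain a $(k,t,1,\gamma/2)$-pair.

As $2/q\le\gamma/2$, we have $\rho\ge2/(1+\gamma)\ge2-2\gamma$. Hence $(1-c)\rho-1-c\ge1-3c-2\gamma\ge\gamma$, and Lemma 1 applies. $\square$

For small $c$ we need $\sum_x|\ell_x|$ to be far smaller than exponential in $k$. We use a coarse lattice with a gap around the target, together with a dense block of nodes on one side of the gap.

**Lemma 3.** *Let $1\le L\le k$ be integers and put $H=10L$. For the nodes*

$$\{20j:L<|j|\le k\}\ \cup\ \{-2H,-2H+1,\dots,-H-1\},$$

*the Lagrange coefficients for the target $0$ satisfy*

$$\sum_x|\ell_x|\le e^{23L},\qquad \sum_{x>0}(x+H)|\ell_x|\le H/4.$$

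*Proof.* Split $|\ell_x|=\prod_{x'\ne x}|x'|/|x'-x|$ into a *lattice factor* and a *block factor*, according to the set that contains $x'$.

First let $x=20j$ and $u=|j|/L>1$, so that $|x|=2Hu$. The lattice factor is

$$\frac{(k!)^2}{(k+j)!\,(k-j)!}\prod_{i=1}^L\frac{j^2-i^2}{i^2}\le\frac{j^{2L}}{(L!)^2}\le(eu)^{2L}.$$

If $j>0$, the block factor is $\prod_{i=H+1}^{2H}\frac i{i+x}\le(1+u)^{-H}$. Since $1+u\ge2$ and $e^2/32<1/4$,

$$|\ell_x|\le\bigl(e^2(1+u)^{-8}\bigr)^L\le4^{-L}(1+u)^{-3}.$$

Using $x+H\le2H(1+u)$, we get

$$\sum_{x>0}(x+H)|\ell_x|\le2H\,4^{-L}\sum_{j>L}(1+j/L)^{-2}\le HL\,4^{-L}\le H/4.$$

This is the second claim. It also gives $\sum_{x>0}|\ell_x|\le1/4$.

If $j<0$, the block factor is $\binom{2H}H\big/\binom{|x|-H-1}H$. We have $(|x|-H-1)/H=2u-1-1/H\ge u$, so this factor is at most $4^Hu^{-H}$. Thus $|\ell_x|\le e^{16L}u^{-2}$, and these coefficients sum to at most $Le^{16L}\le e^{17L}$.

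Finally let $x=-i$ with $H<i\le2H$. The lattice factor is

$$\prod_{j=L+1}^k\Bigl(1-\frac{i^2}{(20j)^2}\Bigr)^{-1}\le\prod_{j=L+1}^k\frac{j^2}{j^2-L^2}\le\binom{2L}L\le4^L.$$

The block factor is $\binom{2H}H\frac Hi\binom{H-1}{i-H-1}$. Summing over $i$ gives a total of at most $4^L4^H2^{H-1}=2^{32L-1}$. The first claim follows from $\frac14+e^{17L}+2^{32L-1}\le e^{23L}$. $\square$

**Lemma 4.** *Let $\Lambda=1500e^{23}$, and suppose that $c+\varepsilon\le1/\Lambda$. If $1\le k\le\min\{q/200,\ \kappa/(46\Lambda)\}$, then $k_r(m,c,\varepsilon)>k$ for the five rules.*

*Proof.* Put $L_0=1+\lfloor\frac1{23}\ln(1+c/\varepsilon)\rfloor$. If $c\le\varepsilon$, then $\kappa\le1/\varepsilon\le2/(c+\varepsilon)$. If $c>\varepsilon$, then $\kappa\le23L_0/c$. In both cases $\kappa\le46L_0/(c+\varepsilon)$. So $L=\min\{k,L_0\}$ and $t=e^{-23L}$ satisfy

$$L/k\ge\Lambda(c+\varepsilon),\qquad t\ge e^{-23}\,\frac\varepsilon{c+\varepsilon}.$$

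Lemma 3 supplies $2k+8L$ nodes in $[-20k,20k]$. Let $s=\lfloor q/(200k)\rfloor\ge q/(400k)$ and $a=\lfloor q/2\rfloor/q$. Move the nodes to the grid by $x\mapsto a+sx/q$. This map preserves the Lagrange coefficients and sends $[-20k,20k]$ into $[0.39,0.6]$.

Put $h=sH/q\ge L/(40k)$, and use (6) with $x_0=a-h$. The only points above $a-h$ that carry mass in $\nu'$ are images of positive nodes. By (2) and Lemma 3,

$$\operatorname{top}_t(\theta;\nu')\le t(a-h)+\mathbb E_{\nu'}(\theta-a+h)_+\le t(a-3h/4).$$

We therefore have a $(k,t,a,a-3h/4)$-pair. Since $2/q\le2h/H\le h/5$ and $a\le\frac12$, we get $\rho\ge1+h/3$.

Now $h\ge37.5e^{23}(c+\varepsilon)$, so $h\ge18c$ and $th\ge37.5\varepsilon$. Using $c\le1/3$,

$$t\bigl((1-c)\rho-1-c\bigr)\ge t(2h/9-2c)\ge th/9>4\varepsilon.$$

Lemma 1 applies. $\square$

**Theorem 1.** *Let $\gamma>0$ and $0\le c\le1/3-\gamma$. For Borda, maximin, Copeland$^\alpha$, Kemeny and Schulze,*

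$$k_r(m,c,\varepsilon)=\Omega_\gamma\bigl(\min\{m,\kappa(c,\varepsilon)\}\bigr).$$

*Proof.* Since $k_r\ge1$, there is nothing to prove when $m$ or $\kappa$ is bounded in terms of $\gamma$. If $c+\varepsilon\le1/\Lambda$, use Lemma 4. If $\varepsilon\ge1/(2\Lambda)$, then $\kappa\le2\Lambda$.

In the remaining case $c\ge1/(2\Lambda)$, so $\kappa\le2\Lambda\ln(1+1/\varepsilon)$. Lemma 2 gives $k_r=\Omega_\gamma(\min\{m,\ln(1+1/\varepsilon)\})$, as required. $\square$

## 4 Sampling Algorithms with Short Questionnaires

Fix a pairwise rule $r$. Our algorithms estimate the $k$-statistics and find a population that fits them. This population may be far from the true one. The work lies in showing that its margin is nevertheless nearly right.

### 4.1 Reduction to Populations

For a nonempty union $U$ of cells, put

$$\mu_U(P)=\inf\{d(P,Q):D_Q\in U\}.$$

Cells are invariant under positive scaling and $B$ is a neighborhood of the origin, so $\mu_U(P)\le1$.

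Call a cell *admissible* if it contains an integer vector whose coordinates all have the parity of $n$. For $W\subseteq C$, let $U_W$ be the union of the admissible cells whose winning set is not $W$. It is nonempty by our standing assumption. Define

$$\mu(P)=\max_{W\subseteq C}\mu_{U_W}(P).$$

The next lemma says that $\mu$ is the normalized margin, up to rounding.

**Lemma 5.** *There is a constant $K=K(r,m)$ such that every $n$-vote election satisfies $n\mu(P_{\mathcal E})\le M(\mathcal E)\le n\mu(P_{\mathcal E})+K$.*

*Proof.* Every $n$-vote election lies in an admissible cell. Hence only the true winning set $W$ can contribute a positive value to the maximum defining $\mu(P_{\mathcal E})$. The first inequality follows.

For the second, let $D_Q$ lie in an admissible cell $\sigma\subseteq U_W$. Fix an integer vector $z_0\in\sigma$ of the right parity. The closure of $\sigma$ is a rational polyhedral cone, so it is generated by finitely many vectors $g_i$ with even integer coordinates. These choices depend only on $\sigma$ and the parity of $n$.

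Let $J$ be an integer constant, chosen below. We may assume $n>Jm!$, since otherwise $M(\mathcal E)\le Jm!$. Write $(n-Jm!)D_Q=\sum_i a_ig_i$ with $a_i\ge0$. The vector

$$z=z_0+\sum_i\lfloor a_i\rfloor g_i$$

lies in $\sigma$ and has the right parity.

Round each number $(n-Jm!)Q(v)$ up or down to an integer, preserving the total. Take that many copies of $v$, and add $J$ copies of every ranking. The added copies contribute nothing to $D$. In the resulting $n$-vote election, the sum of the vectors $D_v$ differs from $z$ by an even integer vector. The $\ell_1$ norm of this difference is at most a constant $K_1$ that does not depend on $J$, $n$ or $Q$.

Choose $J\ge K_1$. An adjacent swap changes one coordinate of the sum by $2$, and the added copies allow us to make every swap we need in a different vote. We reach an election $\mathcal E'$ whose sum is exactly $z$, so its winning set is not $W$. Moreover, $n\,d(Q,P_{\mathcal E'})\le(J+1)m!+K_1$. Taking the infimum over $Q$ completes the proof. $\square$

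An error in the head-to-head totals can be removed by adding votes.

**Lemma 6.** *If $D_Q+sb\in U$ for some $s\ge0$ and $b\in B$, then $\mu_U(P)\le d(P,Q)+s$ for every $P$.*

*Proof.* Write $b=D_R$. The population $(Q+sR)/(1+s)$ is within distance $s$ of $Q$. Its vector of totals is $(D_Q+sb)/(1+s)$, which lies in $U$. $\square$

**Lemma 7.** *For large $n$, a $k$-comparison algorithm with sample complexity $m^{2k}\lceil8\eta^{-2}\ln(2m^{2k}/\delta)\rceil$ can output a population $\hat P$ that is $(k,\eta)$-close to $P_{\mathcal E}$ with probability at least $1-\delta$.*

*Proof.* Choose disjoint random groups of $\lceil8\eta^{-2}\ln(2m^{2k}/\delta)\rceil$ voters, one for each $k$-statistic. Ask each group the comparisons that occur in its statistic. By Hoeffding's inequality and a union bound, all the estimates are accurate to $\eta/2$ with probability at least $1-\delta$.

Let $\hat P$ minimize the largest deviation from the estimates. On this event the deviation is at most $\eta/2$, because $P_{\mathcal E}$ achieves that value. $\square$

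### 4.2 One Comparison per Voter

**Theorem 2.** *For every pairwise rule and all large $n$, a $1$-comparison algorithm solves $(\frac13,\varepsilon,\delta)$-MoV with sample complexity $O(m^6\varepsilon^{-2}\ln(m/\delta))$.*

*Proof.* Put

$$\psi_U(P)=\inf\{s\ge0:(D_P+sB)\cap U\ne\emptyset\},\qquad\psi=\max_W\psi_{U_W}.$$

Lemma 6 gives $\mu_U\le\psi_U$. If $d(P,Q)=t$, then (1) and $B=-B$ give $D_Q-D_P\in2tB$. So $\psi_U\le2\mu_U$. Consequently $\mu\le\psi\le2\mu$, and $|\frac23\psi-\mu|\le\frac13\mu$.

Apply Lemma 7 with $k=1$ and $\eta=\varepsilon/(2m^2)$. When it succeeds, $D_{\hat P}-D_{P_{\mathcal E}}$ has $\ell_1$ norm at most $\varepsilon/2$ and so lies in $\frac\varepsilon2B$. Hence $|\psi(\hat P)-\psi(P_{\mathcal E})|\le\varepsilon/2$.

Output $\frac23n\psi(\hat P)$. By Lemma 5, the error is at most $\frac13M(\mathcal E)+\frac12\varepsilon n+K$. This is small enough once $n\ge2K/\varepsilon$. $\square$

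### 4.3 Relative Error below One Third

We begin with a polynomial that lies, up to a very small error, between two shifted copies of $x_+$.

**Lemma 8.** *Let $N\ge1$ and $L\ge2$ be integers, and put $h=\pi^2/N$. For every $\theta\in[-1,1]$ there is a polynomial $p$ of degree at most $LN$ such that, on $[-1,1]$, we have $0\le p\le2$ and*

$$(x-\theta-2h)_+-h4^{-L}\le p(x)\le(x-\theta)_++h4^{-L}.$$

*Proof.* Let $Z\in[-\pi,\pi]$ have density proportional to $\phi(u)^{2L}$, where $\phi(u)=\frac{\sin(Nu/2)}{N\sin(u/2)}$. This density is an even trigonometric polynomial of degree at most $LN$.

We have $\phi(u)\ge2/\pi$ for $|u|\le\pi/N$, and $|\phi(u)|\le\pi/(N|u|)$ for $0<|u|\le\pi$. The density is therefore at most $\frac\pi{2h}\bigl(\frac h{2|u|}\bigr)^{2L}$. It follows that

$$\mathbb E(|Z|-h)_+\le\frac\pi h4^{-L}\int_h^\infty(u-h)\Bigl(\frac hu\Bigr)^{2L}du=\frac{\pi h4^{-L}}{(2L-1)(2L-2)}\le h4^{-L}.$$

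The function $u\mapsto\mathbb E(\cos(u+Z)-\theta-h)_+$ is an even trigonometric polynomial of degree at most $LN$, with values in $[0,2]$. It therefore equals $p(\cos u)$ for a polynomial $p$ of degree at most $LN$. Both inequalities follow from

$$|\cos(u+Z)-\cos u|\le h+(|Z|-h)_+.\qquad\square$$

The following lemma is the main structural statement. When $\eta=0$, its bound involves neither the rule nor the number of candidates.

**Lemma 9.** *Let $N,L,h$ be as in Lemma 8, and put $k=LN$. If $P$ and $P'$ are $(k,\eta)$-close, then*

$$|\mu(P')-\mu(P)|\le2h\bigl(\mu(P)+4^{-L}\bigr)+9(2m^2)^k\eta.$$

*Proof.* For $t\in[0,1]$, let $\mathcal K_t(P)=\{D_Q:d(P,Q)\le t\}$. This set is compact and convex. We first show that

$$\mathcal K_t(P)\subseteq\mathcal K_t(P')+sB,\qquad s=2h(t+4^{-L})+9(2m^2)^k\eta.\tag{7}$$

Let $\lambda$ be a linear functional normalized so that $\max_B|\lambda|=1$, and put $X(v)=\lambda(D_v)\in[-1,1]$. By (1) and $B=-B$,

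$$\min_{\mathcal K_t(P)}\lambda=\mathbb E_PX-\operatorname{top}_t(X;P)-t.\tag{8}$$

The same identity holds for $P'$.

The coefficients of $\lambda$ have absolute value at most $1$, because $B$ contains the unit vectors. Their absolute values thus sum to at most $m^2/2$, and

$$|\mathbb E_PX-\mathbb E_{P'}X|\le m^2\eta/2.\tag{9}$$

Choose $\theta\in[-1,1]$ attaining the minimum in (2) for $P'$, and take the polynomial $p$ of Lemma 8. Since $|p|\le2$, its expansion in the Chebyshev polynomials $T_0,\dots,T_k$ has coefficients of absolute value at most $4$.

Regard $T_j(X)$ as a polynomial in the coordinates of $D_v$. The recurrence $T_{j+1}=2xT_j-T_{j-1}$ shows that its coefficients have absolute sum at most $(2m^2)^j$. Each coordinate has square $1$, so the expectation of each monomial is a constant or a $k$-statistic. Hence

$$|\mathbb E_Pp(X)-\mathbb E_{P'}p(X)|\le8(2m^2)^k\eta.$$

Using (2) and both inequalities of Lemma 8,

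$$\begin{aligned}
\operatorname{top}_t(X;P)&\le t(\theta+2h)+\mathbb E_P(X-\theta-2h)_+\\
&\le t(\theta+2h)+\mathbb E_Pp(X)+h4^{-L}\\
&\le t\theta+\mathbb E_{P'}(X-\theta)_++2h(t+4^{-L})+8(2m^2)^k\eta\\
&=\operatorname{top}_t(X;P')+2h(t+4^{-L})+8(2m^2)^k\eta.
\end{aligned}$$

Together with (8) and (9), this gives

$$\min_{\mathcal K_t(P)}\lambda\ \ge\ \min_{\mathcal K_t(P')}\lambda-s\ =\ \min_{\mathcal K_t(P')+sB}\lambda .$$

Since $\lambda$ was arbitrary, the separating hyperplane theorem yields (7).

Now suppose that $D_Q\in U$, and let $t=d(P,Q)$. By (7), $D_Q=D_{Q'}+sb$ for some $b\in B$ and some $Q'$ with $d(P',Q')\le t$. Lemma 6 gives $\mu_U(P')\le t+s$. Take the infimum over $Q$, and then the maximum over $U=U_W$. As $t+s$ is continuous and increasing in $t$, we obtain

$$\mu(P')\le\mu(P)+2h\bigl(\mu(P)+4^{-L}\bigr)+9(2m^2)^k\eta.$$

This proves the lemma when $\mu(P')\ge\mu(P)$. Otherwise, exchange $P$ and $P'$ and use $\mu(P')<\mu(P)$ in the error term. $\square$

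**Theorem 3.** *For every pairwise rule and all $c\in[0,1)$, there is a $k\le\min\{m-1,\ 243\,\kappa(c,\varepsilon)\}$ such that, for all large $n$, a $k$-comparison algorithm solves $(c,\varepsilon,\delta)$-MoV with sample complexity $m^{O(k)}\varepsilon^{-2}\ln(2/\delta)$.*

*Proof.* We give two algorithms and use the one with the smaller $k$. Both apply Lemma 7 and output $n\mu(\hat P)$.

For the first, take

$$N=\Bigl\lceil\frac{8\pi^2}{c+\varepsilon}\Bigr\rceil,\quad L=2+\Bigl\lfloor\log_4\Bigl(1+\frac c\varepsilon\Bigr)\Bigr\rfloor,\quad k=LN,\quad\eta=\frac\varepsilon{36(2m^2)^k}.$$

Then

$$k\le\frac{81\,(2+\ln(1+c/\varepsilon))}{c+\varepsilon}\le243\kappa.$$

Also $2h\le(c+\varepsilon)/4$ and $4^{-L}\le\varepsilon/(c+\varepsilon)$. When Lemma 7 succeeds, Lemma 9 and $\mu\le1$ give

$$|\mu(\hat P)-\mu(P_{\mathcal E})|\le\frac{c+\varepsilon}4\,\mu(P_{\mathcal E})+\frac\varepsilon4+\frac\varepsilon4\le c\,\mu(P_{\mathcal E})+\frac{3\varepsilon}4.$$

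For the second, take $k=m-1$ and $\eta=\varepsilon/(2\,m!)$. A vote equals $x_1\succ\dots\succ x_m$ exactly when its $m-1$ adjacent comparisons agree with that order. The indicator of this event is

$$\prod_{i<m}\frac{1+D_v(x_i,x_{i+1})}2,$$

whose coefficients have absolute sum $1$. When Lemma 7 succeeds, the probability of each ranking is therefore estimated within $\eta$, and $d(\hat P,P_{\mathcal E})\le\varepsilon/2$. By the triangle inequality, $|\mu(\hat P)-\mu(P_{\mathcal E})|\le\varepsilon/2$.

In both cases Lemma 5 shows that the output is correct once $n\ge4K/\varepsilon$. The sample complexity follows from Lemma 7. $\square$

Theorems 1, 2 and 3 establish all the entries of Table 1.

**Remark 1.** Suppose that each respondent instead ranks one subset of the candidates, as in [8]. Ranking $2k$ candidates answers any $k$ comparisons fixed in advance, which is all that our algorithms ask. Conversely, the proof of Lemma 1 shows that $P$ and $P'$ induce the same distribution of rankings on every set of at most $2k$ candidates. So the necessary subset size is $2$ for $c\ge1/3$, and $\Theta_\gamma(\min\{m,\kappa\})$ for $c\le1/3-\gamma$.

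## 5 Conclusion

For five standard rules, we have determined up to constant factors how many comparisons each voter must answer for the margin of victory to be estimable. One comparison gives relative error $1/3$. Any smaller relative error requires a questionnaire whose length grows as the additive tolerance shrinks, until it is linear in the number of candidates.

We have not optimized the number of respondents. It would be useful to know when $m^{O(k)}$ can be replaced by $2^{O(k)}\operatorname{poly}(m)$, and how the sample size falls when the questionnaire is longer than the minimum. The exact dependence on $\gamma$ as $c$ approaches $1/3$ is also open. So is the corresponding question for rules that are not pairwise, such as Bucklin.
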